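# Lower Bound Bayesian Networks – A Short Proof of the Outer Approximation by Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Andrade and Sick showed that lower bounds on the tables of a Bayesian network can be propagated by ordinary inference once each node is given an extra state for ignorance. For prognostic inference the result is an outer approximation on every network, and it is exact on trees with binary variables. We give short, self-contained proofs of both statements. For the first, we sample the true network and the enlarged network together, so that the enlarged one always reports either the true value or ignorance. The only calculation is to add up the rows and columns of one table. For the second, we write down a network that attains the bound.

## 1 INTRODUCTION

A *Bayesian network* describes a joint distribution by a directed acyclic graph and one conditional probability table (CPT) per node. Often only lower bounds on the CPT entries are known. One then asks for the smallest and largest probability of a query over all networks that respect these bounds. An interval containing both values is called an *outer approximation*.

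The *Lower Bound Bayesian Network* (LBBN) of [Andrade and Sick, 2009] produces such an interval from a single ordinary Bayesian network. Each node receives an extra state $N$, which takes the probability mass left unassigned by the lower bounds. The main theorem of that paper says that the interval is valid for *prognostic inference*, where the parents of observed nodes are observed too. Its proof is an induction on nested sums.

Our proof rests on one observation: *a sample of the LBBN is distributed like a sample of the true network in which some values have been erased.* Erasing can only make a given value appear less often, and this is the theorem.

Section 2 discusses earlier work, and Section 3 fixes the definitions. Section 4 proves the outer approximation and the exactness for binary trees. Section 5 compares these proofs with the original ones, and Section 6 concludes.

## 2 RELATED WORK

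The construction and both theorems are due to [Andrade and Sick, 2009], whose proofs are the only earlier ones we know. They build on the propagation of lower bounds in [Fertig and Breese, 1990]. More recently, [Sangalli et al., 2025] proved an outer approximation for a different propagation rule, based on belief functions, in the case of chains.

The idea behind our proof comes from perfect sampling. There a process with an "unknown" symbol is run alongside the process of interest, as in the bounding chains of [Huber, 2004] and the summary states of [Harvey and Neal, 2000]. The closest construction is the *envelope* of a probabilistic cellular automaton in [Bušić et al., 2013, Section 4.2]. Its transition probabilities are minima over all ways of filling in the unknown symbols, and it is coupled to the automaton so that it never contradicts it. Our single sampling step is the classical splitting of a distribution into a lower bound and a remainder (see, e.g., [Nummelin, 1978]). What we add is the recognition that an LBBN is such a bounding process for every network that respects the lower bounds.

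For binary trees we give the free mass to the least favorable state. This choice is familiar from [Fertig and Breese, 1990] and from the 2U algorithm [Fagiuoli and Zaffalon, 1998]. None of the cited results is used in our proofs.

## 3 LOWER BOUND BAYESIAN NETWORKS (LBBN)

### 3.1 DEFINITION OF LBBN

Number the nodes $1,\dots,n$ so that parents precede their children. Node $i$ has a finite state space $S_i$ and a set of parents $\Pi(i)$. For each state $a\in S_i$ and each configuration $u$ of the parents we are given a lower bound $\ell_i(a|u)\ge 0$, where $\sum_a \ell_i(a|u)\le 1$. A Bayesian network $P$ on this graph, with variables $X_i$ and CPT $p_i$, is *admissible* if $p_i(a|u)\ge \ell_i(a|u)$ for all $i,a,u$.

The LBBN, which we denote by $Q$, has the same graph and variables $X'_i$ with values in $S_i\cup\{N\}$. A *completion* of a parent configuration $v$ is obtained by replacing each $N$ in $v$ with an ordinary state of the node concerned. The CPT of $Q$ are

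$$
q_i(a|v)=\min_{u\text{ completion of }v}\ell_i(a|u)\quad(a\in S_i),\qquad
q_i(N|v)=1-\sum_{a\in S_i}q_i(a|v). \tag{1}
$$

Evidence $e$ assigns ordinary states to a possibly empty set $E$ of nodes. It is *prognostic* if $\Pi(i)\subseteq E$ for all $i\in E$. In that case the factors of the observed nodes depend only on $e$, and they cancel upon conditioning. For configurations $x$ and $x'$ that agree with $e$, this leaves

$$
P(x|e)=\prod_{i\notin E}p_i(x_i|x_{\Pi(i)}),\qquad
Q(x'|e)=\prod_{i\notin E}q_i(x'_i|x'_{\Pi(i)}). \tag{2}
$$

If $e$ has probability zero, we take (2) as the definition. For a query node $t\notin E$, the *exact bounds* $\underline P(X_t=a|e)$ and $\overline P(X_t=a|e)$ are the minimum and maximum of $P(X_t=a|e)$ over all admissible $P$.

### 3.2 EXAMPLE

Table 1 shows the LBBN for the binary chain $X_1\to X_2\to X_3$ used as an example in [Andrade and Sick, 2009]. Each triple lists the probabilities of the states $1$, $2$ and $N$. Summing out gives $Q(X'_3=1)=0.752$.

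Table 1: CPT of an LBBN (Example). The root has $q_1=(0.6,\,0.2,\,0.2)$.

| Parent state $v$ | $q_2(\cdot\mid v)$ | $q_3(\cdot\mid v)$ |
|---|---|---|
| $1$ | $(0.4,\,0.5,\,0.1)$ | $(0.7,\,0.2,\,0.1)$ |
| $2$ | $(0.3,\,0.6,\,0.1)$ | $(0.8,\,0.1,\,0.1)$ |
| $N$ | $(0.3,\,0.5,\,0.2)$ | $(0.7,\,0.1,\,0.2)$ |

Suppose an admissible network has $p_2(\cdot|1)=(0.45,\,0.55)$, and that we have sampled $X_1=1$ and $X'_1=N$. Table 2 shows how to sample the next pair. The row sums are the distribution required by $P$, and the column sums are the one required by $Q$. The variable $X'_2$ never shows a wrong state.

Table 2: Joint Distribution of $X_2$ and $X'_2$ (Example).

| | $X'_2=1$ | $X'_2=2$ | $X'_2=N$ | Sum |
|---|---|---|---|---|
| $X_2=1$ | 0.3 | 0 | 0.15 | 0.45 |
| $X_2=2$ | 0 | 0.5 | 0.05 | 0.55 |
| Sum | 0.3 | 0.5 | 0.2 | 1 |

## 4 MAJOR PROPERTIES OF LBBN

### 4.1 OUTER APPROXIMATION

The first property holds for any graph and any finite state spaces.

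**Theorem 1.** *For prognostic evidence $e$, every node $t\notin E$ and every $a\in S_t$,*

$$
Q(X'_t=a|e)\;\le\;\underline P(X_t=a|e)\;\le\;\overline P(X_t=a|e)\;\le\;1-\sum_{b\in S_t\setminus\{a\}}Q(X'_t=b|e).
$$

*Proof.* Fix an admissible $P$. We draw the pairs $(X_i,X'_i)$ for $i=1,\dots,n$ in turn, always with $X'_i\in\{X_i,N\}$. For $i\in E$, put $X_i=X'_i=e_i$. For $i\notin E$, let $u=X_{\Pi(i)}$ and $v=X'_{\Pi(i)}$ be the parent values already drawn. Then $u$ is a completion of $v$, so (1) gives $q_i(a|v)\le\ell_i(a|u)\le p_i(a|u)$ for all $a\in S_i$. We can therefore draw

$$
(X_i,X'_i)=
\begin{cases}
(a,a) & \text{with probability } q_i(a|v),\\
(a,N) & \text{with probability } p_i(a|u)-q_i(a|v),
\end{cases}
\qquad a\in S_i. \tag{3}
$$

Given all earlier pairs, $X_i$ has distribution $p_i(\cdot|u)$ and $X'_i$ has distribution $q_i(\cdot|v)$, because the probabilities in the second line of (3) add up to $q_i(N|v)$. The first distribution depends only on earlier $X_j$, and the second only on earlier $X'_j$. By the chain rule and (2), $X$ has distribution $P(\cdot|e)$ and $X'$ has distribution $Q(\cdot|e)$.

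Since $X'_t=a$ implies $X_t=a$, we obtain $Q(X'_t=a|e)\le P(X_t=a|e)$. Summing this inequality over the states $b\neq a$ and subtracting from one gives the upper bound. □

### 4.2 EXACT LOWER BOUNDS

As in [Andrade and Sick, 2009], a *tree* is a network in which each node has at most one parent.

**Theorem 2.** *If the network is a tree and all variables are binary, both bounds of Theorem 1 are exact.*

*Proof.* It suffices to find an admissible $P$ with $P(X_t=a|e)=Q(X'_t=a|e)$. The upper bound for $a$ is then exact as well, being one minus the lower bound for the other state.

The query node and its unobserved ancestors form a path, which we renumber as $1\to\dots\to m=t$. If node $1$ has a parent, that parent is observed, and we suppress its value in the notation. Put $a_m=a$. For $i=m,\dots,2$, name the two states of node $i-1$ as $a_{i-1}$ and $b_{i-1}$ in such a way that

$$
\alpha_i:=\ell_i(a_i|a_{i-1})\;\ge\;\ell_i(a_i|b_{i-1})=:\beta_i .
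$$

On the path, set $p_i(a_i|u)=\ell_i(a_i|u)$ for every $u$, and give the remaining mass to the other state. These CPT are admissible. Choose any admissible CPT for the other nodes.

By (1), $q_i(a_i|N)=\min(\alpha_i,\beta_i)=\beta_i$. So in both networks, node $i\ge 2$ takes the state $a_i$ with probability $\alpha_i$ if its parent is in state $a_{i-1}$, and with probability $\beta_i$ otherwise. Hence $P(X_i=a_i|e)$ and $Q(X'_i=a_i|e)$ both satisfy

$$
z_1=\ell_1(a_1),\qquad z_i=\alpha_i z_{i-1}+\beta_i(1-z_{i-1}),
$$

and in particular they agree at $i=m$. □

In the example of Section 3.2 we have $a_3=1$ and $a_2=a_1=2$. The recursion gives $0.2$, $0.52$ and $0.752$.

The restriction to one parent cannot be dropped. Let $X_3=X_1\oplus X_2$, where $X_2$ is a fair bit and $X_1$ is a bit with both lower bounds zero. Then $P(X_3=1)=1/2$ for every admissible $P$, whereas $X'_3=N$ with certainty.

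## 5 COMPARISON OF THE PROOFS

The original proof of Theorem 1 writes the two query probabilities as nested sums and eliminates one variable at a time. Its induction has to maintain two properties. Each partial sum of the true network must dominate the corresponding sum of the LBBN. In addition, the latter must not increase when one of its arguments is replaced by $N$. Both properties are obtained by arguing that mass moves toward the smallest term of a weighted average.

The proof in Section 4.1 has no partial sums, no monotonicity property and no comparison of weighted averages. It uses the minimum in (1) once, to see that the entries of (3) are nonnegative. It also identifies the approximation error: $P(X_t=a|e)-Q(X'_t=a|e)$ is the probability that the true value is $a$ and has been erased.

The original proof of Theorem 2 relies on the exactness of node removal from [Fertig and Breese, 1990]. It verifies that one removal agrees with one summation in the LBBN and then appeals to induction. The proof in Section 4.2 needs no such result, since it exhibits the minimizing network.

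## 6 CONCLUSIONS

We have reproved the outer approximation theorem for Lower Bound Bayesian Networks in its full generality, together with the exactness for binary trees. The bounds are valid because the LBBN can be sampled as a partly erased copy of any admissible network. They are exact on binary trees because, along the path to the query, the state $N$ acts exactly like the less favorable of the two ordinary states.
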